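# Solving CSP with Global Constraints when a Sparse Tree Decomposition Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the constraint satisfaction problem (CSP) is easy to solve if we are handed a tree decomposition in which every subset of every bag has few locally consistent assignments. This property lies behind the tractability of bounded treewidth, hypertree width and fractional hypertree width, and behind the lifting of these results to global constraints. All of these results, however, also restrict the hypergraph of the instance.

We show that it is enough for such a decomposition to exist. The *sparsity* of an instance is the least $K$ such that some tree decomposition has at most $K$ consistent assignments on every subset of every bag. We give a deterministic algorithm that finds a minimum-cost solution in time polynomial in the size and the sparsity of the instance. It only requires each constraint to have polynomial-time computable costs and a polynomial-time test for partial assignments that is exact on complete ones and closed under restriction. The algorithm computes no decomposition. Indeed, unless FPT = W[1], a decomposition of polynomially related sparsity cannot be computed in such time. As consequences, bounded instance-weighted fractional hypertree width is tractable, and so is maximum weight independent set on graphs that have a tree decomposition with polynomially many independent sets per bag.

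## 1 Introduction

Constraint solvers accept constraints of two kinds: tables of allowed assignments, and *global constraints*, which are given by an algorithm and a short description. For tables, instances are tractable when their hypergraphs have bounded hypertree width [5] or bounded fractional hypertree width [6, 11]. For global constraints this is false.

Thorstensen [17, 18] asked what these structural restrictions really use, and identified the property of having few solutions in the right projections of the instance. He showed that the restrictions lift to global constraints that allow partial assignment checking, provided the instances have *sparse intersections*. This means that every subset of the variables that a constraint shares with other constraints has polynomially many consistent assignments. He left open which classes with sparse intersections are tractable.

That result has two hypotheses, one on numbers of solutions and one on the hypergraph. Together they yield a tree decomposition in which every subset of every bag has few consistent assignments, and dynamic programming needs nothing else [6]. If having few solutions is the real reason for tractability, then the existence of such a decomposition ought to suffice, whatever the hypergraph.

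The difficulty is that the decomposition is unknown and depends on the constraint relations. Known approximation algorithms deal with particular upper bounds on the number of assignments, such as fractional edge covers [11, 7] or the independence number of a bag [4]. They either lose an unbounded factor in the width, or have the width in the exponent of their running time. The algorithm of Chen and Dalmau [3] needs no decomposition, but its exponent grows with the number of constraints needed to cover a bag. All these widths can be unbounded when bags have few consistent assignments.

The closest recent work is by Su and Ramakrishnan [16], who weight fractional edge covers by the actual table sizes. They give an $O(\log^2 n)$-approximation for the resulting width. Assuming the Small Set Expansion Hypothesis and P ≠ NP, they also show that a decomposition of bounded width cannot be found in polynomial time even when one exists.

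In this paper we prove that existence suffices. Suppose that every constraint has polynomial-time computable costs and a polynomial-time *checker* for partial assignments (Definition 2). If an instance $P$ has a tree decomposition with at most $K$ consistent assignments on every subset of every bag, then we find an optimal solution in deterministic time $(K|P|)^{O(1)}$, given neither $K$ nor the decomposition (Theorem 1). The exponent is very large, and we make no attempt to reduce it. We also show that, unless FPT = W[1], no algorithm with such a running time finds a decomposition that is comparably sparse (Theorem 2).

Our algorithm looks for one fixed optimal solution $\theta^*$. For various sets of variables, it computes a short list that contains the restriction of $\theta^*$. Since all lists refer to the same solution, they can be combined even when the sets overlap in ways that no tree decomposition allows. An entropy argument shows that a list can be shortened whenever its set is surrounded by a cheap *fractional* separator. We therefore never have to round a separator, a step that can lose a logarithmic factor [7]. Finally, we do not try to compute which separators are cheap. We learn this from failures, and show that there are only polynomially many.

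Several ingredients come from earlier work. Our recursion follows the scheme of Robertson and Seymour [13]. Fractional separators and their threshold cuts are used by Korchemna et al. [7], and our entropy argument is in the spirit of Marx's rounding of fractional separators for submodular costs [12]. Our linear programs combine the metric relaxation of Leighton and Rao [9] with local distributions as in Sherali and Adams [15]. Discarding dominated partial solutions is classical [2].

We will illustrate our results with the following problem.

**Problem 1 (Packing).** We are given items with integer profits, and resources with nonnegative capacities. Each item uses a nonnegative amount of each resource. A set of items is *feasible* if it exceeds no capacity. Find a feasible set of maximum profit.

Maximum weight independent set is the special case with one resource of capacity one for every edge of a graph.

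## 2 Global Constraints

We follow the framework of [17], with costs as in [18]. Each variable $v$ has an explicitly listed finite domain $D(v)$. We write $\theta|_X$ for the restriction of an assignment $\theta$ to $X$, and $\bot$ for the empty assignment. Logarithms are to base two.

**Definition 1 (CSP instance).** A *global constraint* $e[\delta]$ consists of an algorithm $e$ and a description $\delta$, which specifies a nonempty *scope* $\mathcal V(\delta)$. Given an assignment of the scope, the algorithm decides whether it satisfies the constraint, and if so computes its integer *cost*.

A *CSP instance* is a pair $P=\langle V,C\rangle$, where $C$ is a set of global constraints on the variables $V$. Its size is $|P|=|V|+\sum_v|D(v)|+\sum_{e[\delta]\in C}|\delta|$. A *solution* is an assignment of $V$ that satisfies every constraint. It is *optimal* if it minimizes the sum of the costs.

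**Definition 2 (Checker).** A *checker* for a constraint is an algorithm that accepts or rejects assignments of subsets of its scope, such that

1. an assignment of the whole scope is accepted if and only if it satisfies the constraint, and
2. every restriction of an accepted assignment is accepted.

Throughout, every constraint comes with a checker, and checkers and costs are evaluated in time bounded by a fixed polynomial in $|P|$.

Every constraint has a trivial checker, which accepts all incomplete assignments. At the other extreme, the *exact* checker accepts just those assignments that extend to satisfying ones. A polynomial-time exact checker is what [17] calls partial assignment checking. Anything in between, such as a monotone propagator, is also allowed. An instance is *classic* if all its constraints are tables, and for these we always use exact checkers.

**Definition 3 (Consistent assignment).** An assignment $\theta$ of $X\subseteq V$ is *consistent* if, for every constraint whose scope meets $X$, the checker accepts $\theta|_{X\cap\mathcal V(\delta)}$. We write $\mathsf{con}(X)$ for the set of consistent assignments of $X$.

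Restrictions of consistent assignments are consistent, and $\mathsf{con}(V)$ is the set of solutions. With exact checkers, $\mathsf{con}(X)$ is the set $\mathsf{sol}(\mathsf{pj}_X(P))$ of [17].

*Example 1 (Packing as a CSP).* We use a Boolean variable for each item, a linear inequality for each resource, and unary constraints whose costs are the negated profits. The exact checker of an inequality sets the unassigned variables to zero. Thus $\mathsf{con}(X)$ corresponds to the feasible subsets of $X$.

## 3 Structural Restrictions

The *primal graph* $G$ of $P$ has vertex set $V$, and two variables are adjacent if they share a scope. We write $N[v]$ and $N[X]$ for closed neighbourhoods in $G$. Two sets *touch* if they intersect or are joined by an edge.

**Definition 4 (Tree decomposition).** A *tree decomposition* of $P$ is a tree whose nodes are labelled by subsets of $V$, called *bags*, such that every scope is contained in a bag, and the nodes whose bags contain any given variable form a nonempty subtree.

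**Definition 5 (Sparsity).** For $B\subseteq V$, let
$$s(B)=\max_{X\subseteq B}|\mathsf{con}(X)|.$$
The *sparsity* of a tree decomposition is the maximum of $s(B)$ over its bags. The sparsity $\mathsf{sp}(P)$ of $P$ is the minimum sparsity of a tree decomposition of $P$.

As in the definition of sparse intersections, the maximum over subsets is essential. Without it, a single bag would give sparsity at most one to every instance with at most one solution.

*Example 2.* For packing, $s(B)$ is the number of feasible subsets of $B$. In particular, independent set on the complete graph with $n$ vertices has sparsity $n+1$, although its treewidth and fractional hypertree width are linear in $n$.

We make one simplification. If a variable has no consistent value, there is no solution. If it has exactly one, we substitute that value into all checkers and costs, and remove the variable together with any constraint left without variables. Such a constraint is satisfied, since its checker accepted the value. This creates no new consistent assignments, so it does not increase the sparsity.

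We may therefore assume that **every variable has at least two consistent values**, and that $n=|V|\ge1$.

Fix orders on the variables and on each domain. If $P$ has a solution, let $\theta^*$ be the lexicographically first optimal solution.

**Definition 6 (Shortlist).** A *shortlist* for $X\subseteq V$ is a set of assignments of $X$ that contains $\theta^*|_X$ if $P$ has a solution.

Our aim is to compute a small shortlist for $V$.

## 4 Properties of Consistent Assignments

When a list becomes too long, we will extract a linear lower bound on $\log s$. For functions $\mu,x:V\to\mathbb R$, write $\mu(Y)=\sum_{v\in Y}\mu(v)$ and $\mu\cdot x=\sum_v\mu(v)x(v)$. Let $\mu|_Y$ agree with $\mu$ on $Y$ and be zero elsewhere, and let $\mathbf 1_Y$ be the indicator function of $Y$.

**Definition 7 (Certificate).** A *certificate* is a function $\mu$ from $V$ to the nonnegative multiples of $1/n$ such that $\mu(Y)\le\log s(Y)$ for every $Y\subseteq V$.

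Every certificate satisfies $\mu(V)\le\sum_v\log|D(v)|\le|P|$. We never need to test whether a function is a certificate, since ours will be certificates by construction.

**Lemma 1.** *The indicator function of an independent set of $G$ is a certificate. If $\mu,\nu$ are certificates and $X,Y$ do not touch, then $\mu|_X+\nu|_Y$ is a certificate.*

*Proof.* If two sets do not touch, then no scope meets both. The consistent assignments of their union are then exactly the pairs of consistent assignments of the two sets. Hence, for every $U\subseteq V$,
$$\log s(U)\ge\log s(U\cap X)+\log s(U\cap Y).$$
This gives the second claim. The first follows in the same way, since $s(\{v\})\ge2$ for every $v$. ∎

The next lemma obtains certificates from Shannon entropy $H$. A *forest order* on $X\subseteq V$ is a strict partial order in which adjacent variables are comparable, and the set $\mathsf{pred}(v)$ of predecessors of each variable $v$ is a chain.

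**Lemma 2.** *Let $\theta$ be a random element of $\mathsf{con}(X)$, and fix a forest order on $X$. Define*
$$\mu(v)=H\big(\theta(v)\ \big|\ \theta|_{\mathsf{pred}(v)}\big)$$
*for $v\in X$, and $\mu(v)=0$ otherwise. Then $\mu(Y)\le\log s(Y)$ for every $Y\subseteq V$.*

*Proof.* We build a new random assignment $\theta'$ of $X$, processing the variables in a linear extension of the order. We draw $\theta'(v)$ from the distribution of $\theta(v)$ conditioned on $\theta$ agreeing with $\theta'$ on $\mathsf{pred}(v)$.

Each nonempty set $\mathsf{pred}(v)$ has the form $\mathsf{pred}(u)\cup\{u\}$. By induction, the process is therefore well defined, and $\theta'$ has the same distribution as $\theta$ on every set $\mathsf{pred}(v)\cup\{v\}$. The intersection of a scope with $X$ is a clique, hence a chain, and so lies in one of these sets. It follows that $\theta'$ is always consistent.

By construction, $\mu(v)$ is the entropy of $\theta'(v)$ given *all* earlier variables. Conditioning only on the earlier variables in $Y$ cannot decrease this entropy. The chain rule now gives
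$$\mu(Y)\le H(\theta'|_{X\cap Y})\le\log|\mathsf{con}(X\cap Y)|\le\log s(Y).\qquad∎$$

We will apply this lemma to an assignment drawn uniformly from an explicit list, possibly restricted to fewer variables. We can then approximate each $\mu(v)$ from below, within $2/n$, by a nonnegative multiple of $1/n$ in polynomial time. This *rounding* yields a certificate, and decreases $\mu\cdot x$ by at most $2$ for every $x:V\to[0,1]$.

**Lemma 3.** *Given $X\subseteq V$ and $h\in\mathbb N$, we can compute in time $(2^h|P|)^{O(1)}$ either a shortlist for $X$ of size at most $2^h$, or a certificate $\mu$ with $\mu(X)\ge h-2$.*

*Proof.* As in [6, 17], order $X$ and compute the consistent assignments of each prefix by extending those of the previous one. If no prefix has more than $2^h$ of them, return $\mathsf{con}(X)$.

Otherwise stop at the first prefix $Y$ that does. Apply Lemma 2 to the uniform distribution on $\mathsf{con}(Y)$ and the linear order. By the chain rule $\mu(Y)>h$, and we return the rounded function. ∎

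## 5 Regions with Few Candidate Assignments

We now replace sets of variables by fractional sets.

**Definition 8 (Region).** A *region* is a function $\varphi:V\to[0,1]\cap\mathbb Q$. Its *core* is $\mathsf{core}(\varphi)=\{v\mid\varphi(v)=1\}$, and its *support* is $\mathsf{supp}(\varphi)=\{v\mid\varphi(v)>0\}$. Its *boundary* is the function
$$\partial\varphi(v)=\max_{u\in N[v]}\varphi(u)-\varphi(v).$$

For example, the boundary of $\mathbf 1_A$ is the indicator function of $N[A]\setminus A$.

A region defines nested separators around its core, one for each threshold between zero and one. Each of them may have too many consistent assignments. However, the values of $\theta^*$ on *any one* of them determine its values on the core, and the next lemma uses all of them at once.

**Lemma 4.** *Let $\varphi$ be a region, $W=N[\mathsf{supp}(\varphi)]$, and $L\subseteq\mathsf{con}(W)$ a shortlist for $W$. Given these and $h\in\mathbb N$, we can compute in polynomial time either a shortlist for $\mathsf{core}(\varphi)$ of size at most $2^h$, or a certificate $\mu$ with $\mu\cdot\partial\varphi\ge h/12-2$.*

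*Proof.* For $t\in[0,1)$, let $A_t=\{v\mid\varphi(v)>t\}$ and
$$S_t=N[A_t]\setminus A_t=\{v\mid\varphi(v)\le t<\varphi(v)+\partial\varphi(v)\}.$$
There are at most $n+1$ distinct sets $A_t$, and each contains the core. A constraint whose scope meets $A_t$ has its whole scope in $A_t\cup S_t\subseteq W$. For $\theta\in L$, let $c_t(\theta)$ be the total cost of these constraints.

*Pruning.* Call $\theta\in L$ *dominated* if, for some $t$, some $\theta'\in L$ agrees with $\theta$ on $S_t$, and the pair $(c_t(\theta'),\theta'|_{A_t})$ is lexicographically smaller than $(c_t(\theta),\theta|_{A_t})$.

The assignment $\theta^*|_W$ is not dominated. Otherwise, replacing the values of $\theta^*$ on $A_t$ by those of $\theta'$ would give a solution that is cheaper, or equally cheap and lexicographically earlier. Moreover, two undominated assignments that agree on some $S_t$ must agree on $A_t$, and hence on the core.

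Let $L'$ contain one undominated assignment for each restriction to the core that occurs among the undominated assignments. If $|L'|\le2^h$, we return these restrictions. Otherwise let $\theta$ be uniform on $L'$. Distinct members of $L'$ differ on every $S_t$, so
$$H(\theta|_{S_t})>h\qquad\text{for all }t\in[0,1).\tag{1}$$

*Two forest orders.* To each $v$ with $\partial\varphi(v)>0$ we associate the interval $I_v=[\varphi(v),\varphi(v)+\partial\varphi(v)]$. All these variables lie in $W$. The intervals of adjacent variables $u,v$ intersect, because $\varphi(u)\le\varphi(v)$ implies $\varphi(v)\in I_u$.

We now use the standard one-third shift of the dyadic intervals. For $g\in\{0,1\}$, let $\mathcal J_g$ consist of $\mathbb R$ and the intervals
$$g/3+\big[k2^{-j},(k+1)2^{-j}\big),\qquad j\ge0,\ k\in\mathbb Z.$$
Any two members of $\mathcal J_g$ are nested or disjoint.

If $\partial\varphi(v)\ge1/3$, put $g(v)=0$ and $J_v=\mathbb R$. Otherwise, take the largest $j\ge0$ with $2^{-j}>3\partial\varphi(v)$. Among the intervals of length $2^{-j}$, an endpoint from $\mathcal J_0$ and an endpoint from $\mathcal J_1$ are at least $2^{-j}/3$ apart. So $I_v$ avoids the endpoints of one family $\mathcal J_{g(v)}$, and lies in a member $J_v$ of that family of length $2^{-j}$. In both cases $I_v\subseteq J_v$, and $J_v\cap[0,1)$ has length at most $6\partial\varphi(v)$.

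On $W_g=\{v\mid g(v)=g\}$, let $u$ precede $v$ if $J_u\supsetneq J_v$, or if $J_u=J_v$ and $u$ comes first in the fixed variable order. This is a forest order, since adjacent variables have intersecting, and therefore nested, intervals. Let $\mu_g$ be the function that Lemma 2 gives for $\theta|_{W_g}$.

*Averaging over thresholds.* The set $Y_g(t)=\{v\in W_g\mid t\in J_v\}$ is a chain that is closed under predecessors. By the chain rule, the entropy of $\theta$ on it is $\mu_g(Y_g(t))$. Since $S_t\subseteq Y_0(t)\cup Y_1(t)$, inequality (1) gives
$$h<\mu_0(Y_0(t))+\mu_1(Y_1(t)).$$
Integrating over $t\in[0,1)$ yields $h\le6(\mu_0+\mu_1)\cdot\partial\varphi$. So $\mu_g\cdot\partial\varphi\ge h/12$ for some $g$. We round both functions and return the better one. ∎

## 6 Balanced Splits

To divide a region into smaller ones, we need fractional separations of $G$. In this section and the next, $w\ge1$ is an integer that serves as a guess for $\log\mathsf{sp}(P)$. We fix the constants
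$$\varepsilon=10^{-4},\qquad\beta=2/\varepsilon.$$

**Definition 9 (Split).** A *split* is a pair of regions $(\psi_1,\psi_2)$ such that $\psi_1(u)+\psi_2(v)\le1$ whenever $u\in N[v]$. Its *separator* is the function $y=1-\psi_1-\psi_2$. The split is *balanced* for a weighting $m:V\to\mathbb Q_{\ge0}$ if
$$m(\{v\mid\psi_j(v)\le1/5\})\ge\varepsilon\, m(V)\qquad\text{for }j=1,2.$$

Directly from the definition, $y\ge0$ and
$$\psi_j(u)\le\psi_j(v)+y(v)\qquad\text{for }u\in N[v].\tag{2}$$
In other words, $\partial\psi_j\le y$.

We want balanced splits with $\mu\cdot y\le\beta w$ for every certificate $\mu$. A certificate that violates this may only turn up deep inside a recursion, and repairing each level separately would multiply the number of repairs across levels. We therefore obtain all splits from a single procedure, whose *total* number of mistakes is bounded.

A *splitter* responds to two kinds of messages.

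- A *request* is a weighting $m$. The splitter returns a split that is balanced for $m$.
- An *objection* is a certificate $\mu$ with $\mu\cdot y>\beta w$, where $y$ is the separator of a specified split returned since the last objection.

A splitter may also give up, but only if $\mathsf{sp}(P)>2^w$.

Our splitter maintains a set $M$ of certificates, and a set $\mathcal Z$ of pairs $(i,Z)$ with $i\in V^2$ and $Z\subseteq V$. Both are initially empty. It works with a vector $d$ of numbers $d_i(u,v)\in[0,1]$, for $i\in V^2$ and $u,v\in V$. Informally, $i$ names a bag of the unknown decomposition, and $d_i(u,v)$ says whether this bag separates $u$ from $v$. We write $x_i(v)=d_i(v,v)$.

**Definition 10 (Mixture).** Given $d$, $M$ and $\eta\ge0$, an *$\eta$-mixture* for $(i,Z)$ is a probability distribution $\lambda$ on the maps $\pi:Z\to\{1,2\}$, together with a split $(\psi_1^\pi,\psi_2^\pi)$ with separator $y^\pi$ for each $\pi$ of positive probability, such that

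- **(M1)** $\psi_j^\pi(z)=0$ whenever $z\in Z$ and $\pi(z)\ne j$;
- **(M2)** $\mu\cdot y^\pi\le w$ for all $\mu\in M$;
- **(M3)** $\mathbb E_\pi\, y^\pi(v)\le x_i(v)+\eta$ for all $v\in V$;
- **(M4)** $\Pr_\pi[\pi(z)\ne\pi(z')]\ge d_i(z,z')/2-\eta$ for distinct $z,z'\in Z$.

We represent a mixture by the numbers $\lambda_\pi$ and $\lambda_\pi\psi_j^\pi(v)$. All the conditions above, including those defining a split, are linear in these numbers and $d$. Hence the following conditions define a polytope $\mathcal D$ of vectors $d$.

- **(D1)** Each $d_i$ is symmetric and satisfies the triangle inequality, and $d_i(u,v)\le x_i(u)+x_i(v)$ for adjacent $u,v$.
- **(D2)** For all $v_1,\dots,v_4\in V$, not necessarily distinct, the sum of $d_{(v_a,v_b)}(v_c,v_e)$ over the 24 permutations $(a,b,c,e)$ of $(1,2,3,4)$ is at least one.
- **(D3)** $\mu\cdot x_i\le w$ for all $i$ and all $\mu\in M$.
- **(D4)** Every pair in $\mathcal Z$ has a $0$-mixture.

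**Lemma 5.** *If $\mathsf{sp}(P)\le2^w$, then $\mathcal D$ is nonempty for every choice of $M$ and $\mathcal Z$.*

*Proof.* Root a tree decomposition of sparsity at most $2^w$. For each variable $v$, choose a node $t(v)$ whose bag contains $v$. For $i=(a,b)$, let $B_i$ be the bag at the lowest common ancestor of $t(a)$ and $t(b)$. Put $d_i(u,v)=0$ if $u$ and $v$ lie in the same component of $G-B_i$, and $d_i(u,v)=1$ otherwise. Then $x_i=\mathbf 1_{B_i}$, and (D1) and (D3) hold.

For (D2), any four nodes of a tree can be paired so that the two resulting paths meet. Indeed, if the paths of one pairing are disjoint, then both paths of any other pairing contain the segment joining them. When two paths in a rooted tree meet, the top node of one lies on the other, since both top nodes are ancestors of a common node. Finally, a bag on the tree path from $t(u)$ to $t(v)$ meets every path from $u$ to $v$ in $G$. So one term of the sum equals one.

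For (D4), colour each component of $G-B_i$ and each variable of $B_i$ with $1$ or $2$, independently and uniformly. Let $\pi$ be the induced colouring of $Z$. For each possible $\pi$, fix one colouring that induces it, and let $\psi_j^\pi$ be the indicator function of the union of the components of colour $j$. Then $y^\pi=\mathbf 1_{B_i}$, so (M1)–(M3) hold. Distinct $z,z'$ with $d_i(z,z')=1$ receive independent colours, which gives (M4). ∎

**Lemma 6.** *There is a deterministic splitter to which at most $(2^w|P|)^{O(1)}$ objections can be made, whatever the requests. It handles each message in time polynomial in $2^w$, $|P|$ and the length of the message.*

*Proof.* The splitter works in phases. Let $\eta=\varepsilon/n$.

*Starting a phase.* If $\mathcal D$ is empty we give up, which is allowed by Lemma 5. Otherwise, let $d$ be the point of $\mathcal D$ of least Euclidean norm. It stays fixed during the phase.

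For each $i$, let $T_i=\{v\mid x_i(v)\ge\varepsilon\}$. By the *length* of a path we mean the sum of $x_i$ over its vertices. For each component $Q$ of $G-T_i$, choose a maximal set $Z\subseteq Q$ such that every path in $Q$ between two distinct members of $Z$ has length at least $4\varepsilon$. Every $v\in Q$ then has a path $R_v$ of length less than $4\varepsilon$ to some $z(v)\in Z$.

Suppose that $|Z|>4w/\varepsilon$. For each $z\in Z$, take an induced path in $Q$ from $z$ to another member of $Z$, and then its shortest initial segment of length at least $\varepsilon$. These segments have length less than $2\varepsilon$, so no two of them touch. Taking the heavier set of alternate vertices from each segment gives an independent set $I$ with
$$x_i(I)\ge|Z|\varepsilon/2>2w.$$
We add the certificate $\mathbf 1_I$ to $M$ and start a new phase.

If $|Z|\le4w/\varepsilon$, we compute and store the $\eta$-mixture of least norm for $(i,Z)$. If there is none, we add $(i,Z)$ to $\mathcal Z$ and start a new phase. Requests are answered only once a mixture has been stored for every $i$ and $Q$.

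*Answering a request.* Every split is balanced for the zero weighting, so we may assume that $m$ is a probability distribution. Average (D2) over four independent samples from $m$. This shows that we can choose $i$ with
$$\mathbb E_{u,v\sim m}\,d_i(u,v)\ge1/24.$$

Suppose first that every component of $G-T_i$ has weight at most $1-\varepsilon$. If some component has weight at least $\varepsilon$, let $A_1$ be that component. Otherwise, add components to $A_1$ until its weight reaches $\varepsilon$ or none are left. Let $A_2$ be the union of the remaining components. Both sets have weight at most $1-\varepsilon$, so $(\mathbf 1_{A_1},\mathbf 1_{A_2})$ is a balanced split, and we return it. Its separator is $\mathbf 1_{T_i}\le x_i/\varepsilon$.

Otherwise some component $Q$ has weight greater than $1-\varepsilon$, and we use its stored mixture. For each $\pi$, define
$$m_j(\pi)=m(\{v\in Q\mid\pi(z(v))=j\}),\qquad b(\pi)=m(\{v\in Q\mid y^\pi(R_v)>1/5\}).$$
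By (D1), $d_i(v,z(v))\le8\varepsilon$ for $v\in Q$. With (M4) and the triangle inequality, this gives for all $u,v\in Q$
$$d_i(u,v)\le16\varepsilon+2\eta+2\Pr_\pi[\pi(z(u))\ne\pi(z(v))].$$
Two samples from $m$ both lie in $Q$ with probability at least $1-2\varepsilon$. Averaging, we obtain
$$1/24\le20\varepsilon+4\,\mathbb E_\pi[m_1m_2]\le20\varepsilon+4\,\mathbb E_\pi\min(m_1,m_2).$$
By (M3), $\mathbb E_\pi\, y^\pi(R_v)\le4\varepsilon+n\eta=5\varepsilon$, so Markov's inequality gives $\mathbb E_\pi\, b\le25\varepsilon$. Therefore
$$\mathbb E_\pi[\min(m_1,m_2)-b]\ge1/96-30\varepsilon>2\varepsilon.$$
The maps with $\lambda_\pi<\varepsilon2^{-|Z|}$ contribute at most $\varepsilon$ to this expectation. We can thus choose $\pi$ with
$$\lambda_\pi\ge\varepsilon2^{-|Z|}\qquad\text{and}\qquad\min(m_1(\pi),m_2(\pi))-b(\pi)\ge\varepsilon,$$
and we return its split. If $\pi(z(v))\ne j$ and $y^\pi(R_v)\le1/5$, then (M1) and (2), applied along $R_v$, give $\psi_j^\pi(v)\le1/5$. So the split is balanced.

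*Handling an objection.* We add the certificate $\mu$ to $M$. If the split was of the first kind, then $\mu\cdot x_i>\varepsilon\beta w=2w$, and we start a new phase. If it came from the mixture for $(i,Z)$, we replace that mixture by the $\eta$-mixture of least norm for the enlarged $M$. If there is none, we add $(i,Z)$ to $\mathcal Z$ and start a new phase. The other stored mixtures need no update, since our answers to requests do not rely on (M2).

*Counting objections.* If $a$ and $a'$ are the points of least norm of a polytope and of a polytope contained in it, then $a\cdot(a'-a)\ge0$, and so
$$\|a'\|^2\ge\|a\|^2+\|a'-a\|^2.\tag{3}$$

The polytope $\mathcal D$ only shrinks. Let $d,d'$ be the points of two consecutive phases. If the first phase ended with $\mu\cdot x_i>2w$, then $d$ and $d'$ differ by at least $1/|P|$ in some coordinate, by (D3) and $\mu(V)\le|P|$. If it ended because $(i,Z)$ had no $\eta$-mixture, then they differ by more than $\eta$ in some coordinate. Otherwise, the $0$-mixture for $d'$ would be an $\eta$-mixture for $d$. Since $\|d\|^2\le n^4$, inequality (3) bounds the number of phases by $|P|^{O(1)}$.

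Within a phase, the polytope of $\eta$-mixtures for $(i,Z)$ also only shrinks. After an objection to the split of $\pi$, the linear form
$$\mu\cdot(\lambda_\pi\mathbf 1_V-\lambda_\pi\psi_1^\pi-\lambda_\pi\psi_2^\pi)-w\lambda_\pi$$
is at least $\varepsilon2^{-|Z|}$ at the old mixture, and at most zero at the new one. The absolute values of its coefficients sum to at most $3|P|+w$. So the mixture moves by at least $\varepsilon2^{-|Z|}/(3|P|+w)$. Its squared norm is at most $n+1$, and $|Z|\le4w/\varepsilon$. By (3), it is replaced at most $(2^w|P|)^{O(1)}$ times. There are at most $n^3$ stored mixtures in a phase, which proves the bound on objections.

*Running time.* It follows that $M$ and $\mathcal Z$ have size $(2^w|P|)^{O(1)}$, and so do all the linear systems above. Each point of least norm is found by convex quadratic programming, which takes polynomial time [8]. The system for $\mathcal D$ depends only on $w$, $G$, $M$ and $\mathcal Z$, so bit lengths do not accumulate from phase to phase. ∎

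## 7 CSP Instances with Sparse Decompositions

We now combine the two previous sections. Let
$$\gamma=\varepsilon/2,\qquad\Lambda=150\beta/\varepsilon,\qquad h=12(4\Lambda w/\gamma+2).$$
Thus $h=O(w)$. For a region $\psi$, let $\hat\psi=\min(1,\max(0,10\psi-3))$. This region is zero where $\psi\le3/10$ and one where $\psi\ge2/5$, and $\partial\hat\psi\le10\,\partial\psi$.

Algorithm 1 tries to compute a shortlist for the core of a region. It uses one split to shrink the support, and another to divide the boundary. It also enlarges the region by a factor $1+\gamma$ before recursing. This makes the cores of the subregions reach beyond the current core, and so provides the margin that Lemma 4 needs.

---

**Algorithm 1.** $\text{Explore}(\varphi)$

1. If $\mathsf{supp}(\varphi)=\emptyset$, return $\{\bot\}$.
2. Request a split $(\psi_1,\psi_2)$, with separator $y$, for the weighting $\mathbf 1_{\mathsf{supp}(\varphi)}$. Set $\nu\leftarrow0$.
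3. Repeat twice:
   - (a) Request a split $(\chi_1,\chi_2)$, with separator $y'$, for the weighting $v\mapsto\nu(v)\,\partial\varphi(v)$.
   - (b) For all $j,k\in\{1,2\}$, call $\text{Explore}(\varphi_{jk})$, where $\varphi_{jk}=\min\big((1+\gamma)\varphi,\ \hat\psi_j,\ \hat\chi_k\big)$.
   - (c) If all four calls return shortlists, return the result of Merge.
   - (d) Otherwise, let $\mu$ be a certificate returned for some $\varphi_{jk}$. Set $\nu\leftarrow\mu|_X+\nu|_Y$, where $X=\{v\mid\chi_k(v)>3/10\}$ and $Y=\{v\mid\chi_k(v)\le1/5,\ y'(v)\le1/10\}$.
4. Return the certificate $\nu$.

**Merge**

5. Let $T=\{v\mid(4/\gamma)\,\partial\varphi(v)+5y(v)+5y'(v)\ge1\}$. Apply Lemma 3 to $T$ and $h$. If this gives a certificate, return it.
6. Let $\varphi^*=\max\big(0,\,1-(4/\gamma)(1-\varphi)\big)$ and $W=N[\mathsf{supp}(\varphi^*)]$. For every choice of one member from each of the five shortlists such that the chosen members agree on common variables, restrict their union to $W$. Let $L$ be the set of consistent assignments obtained.
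7. Return the result of applying Lemma 4 to $\varphi^*$, $L$ and $h$.

---

A run of the algorithm is *interrupted* as soon as it has produced a certificate and received a split that together form an objection. In a run that has not been interrupted, we therefore have $\mu\cdot y\le\beta w$ for every certificate $\mu$ and separator $y$ seen so far.

**Lemma 7.** *Unless the run is interrupted, $\text{Explore}(\varphi)$ returns either a shortlist for $\mathsf{core}(\varphi)$ of size at most $2^h$, or a certificate $\mu$ with $\mu\cdot\partial\varphi\ge\Lambda w$. It makes $n^{O(1)}$ recursive calls in total.*

*Proof.* The support of $\varphi_{jk}$ lies in $\mathsf{supp}(\varphi)\cap\{v\mid\psi_j(v)>1/5\}$. By balance, this set has at most $(1-\varepsilon)|\mathsf{supp}(\varphi)|$ elements. So the recursion has depth $O(\log n)$. Each call makes at most eight further calls, which gives the bound on their number. We prove the first claim by induction on the size of the support, the empty case being trivial.

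*Suppose that Merge is executed.* We first show that $T$ and the four cores cover $W$. Let $v\in W\setminus T$. Some $u\in N[v]$ has $\varphi(u)>1-\gamma/4$, and $\partial\varphi(v)<\gamma/4$. Hence
$$\varphi(v)>1-\gamma/2\ge1/(1+\gamma).$$
Also $y(v),y'(v)<1/5$, so $\psi_j(v)\ge2/5$ and $\chi_k(v)\ge2/5$ for some $j,k$. Then $\varphi_{jk}(v)=1$, as required.

It follows that Step 6 is well defined. The set $L$ is a shortlist for $W$, since the restrictions of $\theta^*$ form one of the choices.

If Step 5 returns a certificate $\mu$, then
$$h-2\le\mu(T)\le(4/\gamma)\,\mu\cdot\partial\varphi+10\beta w,$$
which implies $\mu\cdot\partial\varphi\ge\Lambda w$.

For Step 7, note that $\mathsf{core}(\varphi^*)=\mathsf{core}(\varphi)$ and $\partial\varphi^*\le(4/\gamma)\,\partial\varphi$. So Lemma 4 gives either the required shortlist, or a certificate with
$$(4/\gamma)\,\mu\cdot\partial\varphi\ge h/12-2=4\Lambda w/\gamma.$$

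*Suppose instead that Step 3(d) is executed twice.* By (2), every variable in $N[Y]$ has $\chi_k\le3/10$. So $X$ and $Y$ do not touch, and $\nu$ remains a certificate by Lemma 1.

At any variable, the boundary of a minimum of functions is at most the boundary of any function that attains the minimum there. Outside $X$, the minimum defining $\varphi_{jk}$ is attained by $\hat\chi_k=0$. Therefore
$$\partial\varphi_{jk}\le(1+\gamma)\,(\partial\varphi)|_X+10y+10y'.$$
By induction $\mu\cdot\partial\varphi_{jk}\ge\Lambda w$. So in each round
$$\mu|_X\cdot\partial\varphi\ge\Lambda'w,\qquad\text{where }\Lambda'=\frac{\Lambda-20\beta}{1+\gamma}.$$
In particular, $\nu\cdot\partial\varphi\ge\Lambda'w$ after the first round. In the second round, the balance of $(\chi_1,\chi_2)$ and the bound $\partial\varphi\le1$ give
$$\nu|_Y\cdot\partial\varphi\ \ge\ \varepsilon\,\nu\cdot\partial\varphi-\nu(\{v\mid y'(v)>1/10\})\ \ge\ \varepsilon\Lambda'w-10\beta w.$$
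Since $1+\varepsilon/3\le(1+\varepsilon)/(1+\gamma)\le2$, the final certificate satisfies
$$\nu\cdot\partial\varphi\ \ge\ \big((1+\varepsilon)\Lambda'-10\beta\big)w\ \ge\ (\Lambda+\varepsilon\Lambda/3-50\beta)w\ =\ \Lambda w.\qquad∎$$

**Theorem 1.** *There is a deterministic algorithm that, given a CSP instance $P$ with polynomial-time checkers and costs, finds an optimal solution or reports that there is no solution, in time $(\mathsf{sp}(P)\cdot|P|)^{O(1)}$.*

*Proof.* For a given $w$, start the splitter of Lemma 6 and run $\text{Explore}(\mathbf 1_V)$. If the run is interrupted, pass the objection to the splitter and begin a new run with the same splitter. By Lemma 6, there are at most $(2^w|P|)^{O(1)}$ runs.

Each run makes $n^{O(1)}$ calls, and each call handles lists of size $(2^w|P|)^{O(1)}$. Every value of a region passed to Explore is a value of some $\hat\psi_j$ or $\hat\chi_k$, or the number one, multiplied by at most $O(\log n)$ factors $1+\gamma$. So bit lengths stay polynomial, and the total time for this $w$ is $(2^w|P|)^{O(1)}$.

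Unless the splitter gives up, some run is completed. Since $\partial\mathbf 1_V=0$, Lemma 7 shows that this run cannot return a certificate. It therefore returns a shortlist for $V$ of size at most $2^h$. We output the cheapest solution in this list, or report that there is none. This answer is correct whatever the value of $w$.

We try $w=1,2,\dots$, moving on whenever the splitter gives up. It cannot do so once $2^w\ge\mathsf{sp}(P)$, and the time bound follows. ∎

**Corollary 1.** *For every constant $c$, the class of instances with polynomial-time checkers and costs that satisfy $\mathsf{sp}(P)\le|P|^c$ is tractable.*

To compare this with known classes, we recall the bound of Atserias, Grohe and Marx [1]. A *fractional edge cover* of $B$ assigns a weight $\rho_R\ge0$ to each table $R$, so that the tables containing any given variable of $B$ have total weight at least one. For nonempty tables, the join of their projections to $B$ has at most $\prod_R|R|^{\rho_R}$ assignments. Let $\mathsf{agm}(B)$ be the least such product.

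**Corollary 2.** *A classic instance $P$ with nonempty tables can be solved in time $(K|P|)^{O(1)}$, where $K$ is the minimum over its tree decompositions of the largest value $\mathsf{agm}(B)$ of a bag. In particular, classic instances of bounded instance-weighted fractional hypertree width are tractable.*

*Proof.* A cover of $B$ also covers its subsets, so $s(B)\le\mathsf{agm}(B)$, and Theorem 1 applies. By the definition in [16], width $k$ means that $K$ is the $k$th power of the largest table size. ∎

These classes can have unbounded submodular width [16].

Corollary 1 also contains the lifting of bounded fractional hypertree width in [17]. Suppose that we have exact checkers, sparse intersections with bound $|P|^c$, and fractional hypertree width $k$. After testing that each constraint is satisfiable, we can project away the variables that occur in only one constraint without affecting satisfiability. For a subset $X$ of what remains of a bag, each set $\mathsf{con}(X\cap\mathcal V(\delta))$ has at most $|P|^c$ members. Applying the bound of [1] to these sets gives sparsity at most $|P|^{ck}$.

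### 7.1 Applying Theorem 1 to Packing

By Examples 1 and 2, Theorem 1 takes the following form for Problem 1.

**Corollary 3.** *Suppose that a packing instance has a tree decomposition in which every bag has at most $K$ feasible subsets. Then it can be solved in time polynomial in $K$ and its size, without being given the decomposition. In particular, maximum weight independent set can be solved in time polynomial in $K$ and the input size on graphs that have a tree decomposition with at most $K$ independent sets in each bag.*

For graphs with $n$ vertices, this gives a single polynomial-time algorithm for treewidth $O(\log n)$ and for bounded tree-independence number. It also covers the range between them. For instance, if each bag is a union of $\sqrt{\log n}$ cliques of size $2^{\sqrt{\log n}}$, then $K\le n^2$. For such graphs, both the usual bound for treewidth and the bound $2^{O(k^2)}n^{O(k)}$ for tree-independence number $k$ [4] can be superpolynomial.

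## 8 Finding Sparse Decompositions

The usual way to prove a result like Theorem 1 would be to approximate the best decomposition, and then apply dynamic programming. We now show that sparsity is unlikely to admit such an approximation.

We use Lin's theorem on approximating cliques [10] in the following form, where $\alpha$ denotes the independence number. For every constant integer $g\ge2$, there is an FPT reduction from the parameterized clique problem that outputs a graph $F$ and an integer $r\ge1$, with $r$ bounded by a computable function of the parameter, such that $\alpha(F)\ge gr$ for yes-instances and $\alpha(F)\le r$ for no-instances.

**Theorem 2.** *Suppose that for some constant $c$ there is an algorithm that, given a classic instance $P$ with binary constraints and an integer $K\ge\mathsf{sp}(P)$, finds in time $(K|P|)^c$ a tree decomposition of sparsity at most $(K|P|)^c$. Then FPT = W[1].*

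*Proof.* Given a graph $F$, form an instance with a variable of domain size $q$ for each vertex, and an equality constraint for each edge. If $F[X]$ has $a$ components, then $|\mathsf{con}(X)|=q^a$. Hence $s(B)=q^{\alpha(F[B])}$.

Suppose that $F$ has a tree decomposition whose bags have independence number at most a given $\ell\ge1$. Add isolated vertices so that $F$ has $n\ge2^\ell$ vertices, and take $q=\lceil n^{1/\ell}\rceil$ and $K=q^\ell$. Then $n\le K\le n^2$ and $|P|\le n^{O(1)}$. So in time $n^{O(1)}$, the assumed algorithm finds a decomposition whose bags have independence number at most $c'\ell$. Here $c'$ is a positive integer that depends only on $c$. Let $g=100c'$.

*Comparing two instances.* Take two clique instances, exactly one of which is a yes-instance. We show how to tell which one it is in FPT time.

Lin's reduction gives graphs $F_1,F_2$. By taking disjoint copies, we may assume that they come with the same $r$. Replace each $F_a$ by the graph on $V(F_a)\times\{1,\dots,gr\}$ in which distinct vertices $(u,i)$ and $(v,j)$ are adjacent if $i=j$, $u=v$, or $uv$ is an edge. This changes the independence number to $\min(\alpha(F_a),gr)$. Now one graph, the *small* one, has $\alpha\le r$. The other, the *large* one, has $\alpha=gr$.

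Build $F$ from independent sets $U_1,\dots,U_g$ of size $g^2r$ each, with union $U$. For all $i<j$, add a copy of $F_1$ and a copy of $F_2$. Add all edges between $U_i$ and the first copy, between the two copies, and between the second copy and $U_j$.

Let $B_0$ be the union of the copies of the small graph. We get a tree decomposition of $F$ with root bag $B_0$, a child $B_0\cup U_i$ for each $i$, and below that child one bag for each large copy adjacent to $U_i$, obtained by adding that copy. Its bags have independence number at most $\ell=3g^2r$.

We can therefore compute a decomposition whose bags have independence number at most $c'\ell=0.03g^3r$. Each of these bags contains at most $0.03|U|$ vertices of $U$, and at most $0.03g^2$ entire copies of the large graph.

By the standard centroid argument, there is a bag $B$ such that each component of $F-B$ contains at most half of $U$. We claim that $B$ contains at least $g^2/16$ entire copies. Suppose not, and call a pair $\{i,j\}$ *broken* if $B$ contains one of its two copies entirely. At least $g/2$ indices $i$ have $U_i\not\subseteq B$, so one of them lies in fewer than $g/4$ broken pairs. For every unbroken pair $\{i,j\}$, the set $(U_i\cup U_j)\setminus B$ lies in one component of $F-B$. This component contains at least $(0.75-0.03)|U|$ vertices of $U$, a contradiction.

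Hence some bag contains more than $g^2/32$ entire copies of the small graph, while no bag contains that many copies of the large one. This identifies the no-instance.

*Deciding the clique problem.* We finish with Selman's self-reduction argument [14]. A graph has a $k$-clique if and only if, for any chosen vertex $v$, the neighbours of $v$ contain a $(k-1)$-clique or the graph without $v$ has a $k$-clique. Run the comparison on these two instances, within its time bound, and discard the one that it names as a no-instance. If it gives no answer, discard either.

The remaining instance is equivalent to the original, since the choice only matters when exactly one of the two is a yes-instance. It also has fewer vertices and no larger parameter. Repeating this step decides the clique problem in FPT time. ∎

## 9 Summary and Future Work

We have shown that a CSP instance with polynomial-time checkers and costs can be solved optimally in time polynomial in its size and its sparsity. Having few consistent assignments on all subsets of the bags of some tree decomposition is thus sufficient for tractability, with no further condition on the hypergraph. This holds even though a decomposition of comparable sparsity cannot be found in such time unless FPT = W[1].

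Our condition is sufficient, but we do not claim that it characterizes the tractable classes with sparse intersections. It asks for one decomposition that serves the whole instance, whereas submodular width [12] allows different decompositions for different parts of the data. It would be interesting to find a version of sparsity that allows the same.

Counting also remains open. Given a sparse decomposition, solutions can be counted by dynamic programming. Our algorithm relies on tracking a single solution, and we do not know whether solutions can be counted in time $(\mathsf{sp}(P)\cdot|P|)^{O(1)}$.
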